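# Trajectory-based Safety Beyond Monotone Systems: Exact Exponents for Full-dimensional Convex Jacobian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many trajectories are needed to verify the safety of an unknown, disturbance-free, discrete-time system on $\mathbb R^n$ whose Jacobian lies in a known convex set $\mathcal A$ with nonempty interior. The initial set is a ball. A verifier must reject unsafe systems and accept those that are safe with a sufficiently large constant multiplicative margin. Given a sensitivity bound, gridding uses about $\gamma^n$ trajectories, where $\gamma$ is the resolution that the bound dictates. We prove that the optimal number is $\Theta(\gamma^d)$ for an integer $d\in\{0,\dots,n\}$. If $\mathcal A$ is nonexpansive in some norm, then $d=0$. Otherwise $d+1$ is the least rank of a cone that $\mathcal A$ leaves invariant, and $d=n$ if there is no such cone. The upper bound uses dominance functions of higher rank, in which a sphere of trajectories replaces the upper and lower trajectories of a monotone system. The lower bound holds for adaptive, randomized verifiers that observe entire trajectories. Consequently, among these priors, a bounded number of trajectories suffices exactly when the prior forces the system to be nonexpansive, order-preserving, or order-reversing.

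**Keywords:** Safety Verification · Monotone Systems · Invariant Cones · Sample Complexity.

## 1 Introduction

Safety guarantees are increasingly required for systems that are known only through experiments. An experiment shows what happens to one initial state, whereas a guarantee concerns a continuum of them. Prior knowledge must fill this gap, and the number of experiments depends on what that knowledge is.

Two kinds of prior are in wide use. The first is *quantitative*. A bound on the divergence of nearby trajectories turns each experiment into a tube, and one covers the initial set by such tubes [2, 3, 4]. For nonexpansive systems the tubes do not widen. In general, however, the method needs an $n$-dimensional grid, or an $(n-1)$-dimensional one when it is enough to propagate the boundary [5]. Liu, Tabbara, Sibai and Mallada [6, 7] showed that the exponent $n$ is unavoidable for recovering reachable sets from independent samples under Lipschitz-type priors.

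The second kind is *qualitative*, and its main example is monotonicity [8]. Two trajectories of a monotone system enclose all trajectories that start between them. This fact underlies constructions of invariant sets [9], abstractions [10] and neural barrier certificates [11]. Galarza-Jimenez, Zamani and Jafarpour [1] turned it into a trajectory-based method. Their *dominance functions* record the last time at which a collected trajectory dominates a state, and do not increase along the unknown dynamics.

The work [1] is motivated by the search for structure that gives guarantees from little data, and it proposes general conic orders as a next step. Other candidates include sign patterns and mixed monotonicity [12], interval bounds on the Jacobian, and cones of higher rank [13, 14, 15]. This raises two questions. Which structures reduce the number of trajectories, and by how much?

**Contributions.** We answer both questions for every prior of the form $Df(x)\in\mathcal A$, where $\mathcal A$ is convex and has nonempty interior. We consider disturbance-free systems, a ball of initial states, and verification with a large constant margin, as defined in Section 2.2.

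First, we construct dominance functions for invariant cones of any rank $k$. They show that trajectories from a $(k-1)$-dimensional sphere enclose the whole reachable set. For $k=1$ the sphere has two points, and we recover the monotone enclosure.

Second, we prove that the resulting number of trajectories is optimal up to a constant, for each individual prior that is not nonexpansive. The lower bound uses smooth time-invariant systems. Its constant does not deteriorate as the margin grows.

Together, these results give the exact exponent of every such prior (Theorem 5). In particular, apart from order reversal and nonexpansiveness, conic orders are the limit of verification from a bounded number of trajectories. This limit is abrupt. For $n\ge3$, relaxing one of the $n^2$ inequalities $\partial f_i/\partial x_j\ge0$ by any amount raises the exponent from $0$ to $n$.

Compared with [6, 7], which study set recovery, we treat a decision problem, allow adaptive experiments, and obtain the exponent as a function of the prior. We are not aware of an earlier classification of this kind. The linear algebra in Proposition 1 and Theorem 3 belongs in substance to the theory of open matrix semigroups [17, 18]. We include direct proofs of both and do not claim them as new.

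## 2 Notation and Preliminaries

We write $\mathbb N=\{0,1,\dots\}$ and $[a;b]$ for an interval of integers. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm, and $B(x,r)$ is a closed ball. The map $f^t$ is the $t$-th iterate of $f$. A matrix is *Schur* if its spectral radius is less than one. A *proper cone* is a closed, convex, pointed cone with nonempty interior. Constants denoted by $c$ are positive, depend only on the prior, and may change between statements.

### 2.1 Jacobian Priors and Invariant Cones

**Definition 1 (Prior).** A *prior* is a convex set $\mathcal A\subseteq\mathbb R^{n\times n}$ with nonempty interior $\mathcal A^\circ$. We denote by $\mathcal F(\mathcal A)$ the set of $C^1$ maps $f:\mathbb R^n\to\mathbb R^n$ with $Df(x)\in\mathcal A$ for all $x$. Each such map defines a system
$$\mathbf x(t+1)=f(\mathbf x(t)).$$
The prior is *nonexpansive* if there is a norm on $\mathbb R^n$ in which every $A\in\mathcal A$ has operator norm at most one.

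A prior is nonexpansive if and only if the finite products of its matrices form a bounded set [22]. Indeed, if they do, one can use the norm $\sup_\Pi\|\Pi x\|$, where $\Pi$ ranges over these products and the identity.

**Definition 2 (Invariant Cone of Rank $k$).** Let $k\in[1;n]$. A closed set $\mathcal K\subseteq\mathbb R^n$ with $\mathbb R\mathcal K=\mathcal K$ is a *cone of rank $k$* if there are subspaces $E$ and $H$, of dimensions $k$ and $n-k$, such that
$$E\setminus\{0\}\subseteq\operatorname{int}\mathcal K,\qquad H\cap\mathcal K=\{0\}.$$
The cone is *invariant* for $\mathcal A$ if $A(\mathcal K\setminus\{0\})\subseteq\mathcal K\setminus\{0\}$ for every $A\in\mathcal A^\circ$.

These are the solid cones of rank $k$ of [13, 14]. The only cone of rank $n$ is $\mathbb R^n$, and it is invariant exactly when all matrices in $\mathcal A^\circ$ are invertible.

**Definition 3 (Cone Index and Exponent).** The *cone index* $k(\mathcal A)$ is the least rank of an invariant cone, or $n+1$ if there is none. The *exponent* of $\mathcal A$ is
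$$d(\mathcal A):=\begin{cases}0&\text{if }\mathcal A\text{ is nonexpansive},\\ k(\mathcal A)-1&\text{otherwise.}\end{cases}$$

**Proposition 1 (Rank One and Monotonicity).** We have $k(\mathcal A)=1$ if and only if there are a proper cone $\mathcal K_+$ and a sign $\sigma\in\{\pm1\}$ such that $\sigma A\mathcal K_+\subseteq\mathcal K_+$ for all $A\in\mathcal A$.

**Proof:** See Appendix A. ∎

For $\sigma=1$, every map in $\mathcal F(\mathcal A)$ preserves the order induced by $\mathcal K_+$. For $\sigma=-1$, every such map reverses it.

### 2.2 Problem Formulation

Fix a prior $\mathcal A$ and a margin factor $C\ge2$. A *task* consists of an initial set $\mathcal X_0=B(x_0,\delta)$ with $\delta>0$, an unsafe set $\mathcal X_u\subseteq\mathbb R^n$, a horizon $T\in\mathbb N\cup\{\infty\}$, a clearance $r>0$, and a sensitivity bound $G\in[1,\infty]$. Its *resolution* is $G\delta/r$.

**Assumption 1 (Admissible Systems).** The unknown map $f$ belongs to $\mathcal F(\mathcal A)$, and $f^t$ is $G$-Lipschitz on $B(x_0,C\delta)$ for every $t\le T$. The second condition is void if $G=\infty$.

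**Definition 4 (Safety with a Margin).** The system is *safe* if $f^t(\mathcal X_0)\cap\mathcal X_u=\emptyset$ for all $t\le T$. It is *safe with margin $C$* if, for all $t\le T$,
$$\operatorname{dist}(f^t(x_0),\mathcal X_u)\ge r,\qquad f^t\big(B(x_0,C\delta)\big)\subseteq B\big(f^t(x_0),r/C\big).\tag{1}$$

Roughly speaking, (1) says that the true reachable tube of an enlarged initial set is thin compared with its distance to $\mathcal X_u$. A large resolution means that the sensitivity bound is too coarse to reveal this fact.

**Assumption 2 (Trajectory Data).** An algorithm knows $\mathcal A$, $C$ and the task. In one experiment it chooses any $x\in\mathbb R^n$ and receives the entire trajectory $(f^t(x))_{t\in\mathbb N}$. Its choices may be adaptive and randomized, and its computation is unrestricted.

A *verifier* is such an algorithm that, with probability at least $2/3$ in each case, accepts every admissible system that is safe with margin $C$ and rejects every admissible system that is unsafe.

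**Problem 1 (Trajectory Complexity).** Determine the least number $N(\mathcal A,C,\gamma)$ such that every task of resolution at most $\gamma$ has a verifier that uses at most this many trajectories.

Gridding gives $N=O(\gamma^n)$ as $\gamma\to\infty$. The next two sections give matching upper and lower bounds.

## 3 Trajectory-based Verification with Invariant Cones

### 3.1 Dominance Functions of Rank $k$

Let $\mathcal K$ be an invariant cone of rank $k$, with subspace $E$ as in Definition 2, and fix $A_0\in\mathcal A^\circ$. By compactness, there is $R_0>1$ such that the sphere $\Sigma:=\{e\in E\mid\|e\|=R_0\}$ satisfies
$$\Sigma+B(0,1)\subseteq\mathcal K\setminus\{0\}.\tag{2}$$
We consider the trajectories $\tilde{\mathbf x}_e(t):=f^t(x_0+\delta e)$ for $e\in\Sigma$.

A cone of higher rank does not define an order. We therefore replace "lying between two trajectories" by "being surrounded by a sphere of trajectories, as seen through the cone".

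**Definition 5 (Dominance Function of Rank $k$).** Let $\Gamma_t$ be the set of continuous maps $\Sigma\to\mathcal K\setminus\{0\}$ that are homotopic in $\mathcal K\setminus\{0\}$ to $e\mapsto A_0^te$. The *dominated set* at time $t$ is
$$\mathcal D_t:=\{x\in\mathbb R^n\mid \text{the map }e\mapsto\tilde{\mathbf x}_e(t)-x\text{ is a uniform limit of maps in }\Gamma_t\}.$$
Given $\alpha>1$, the *dominance function* is
$$\mathbb D(x):=\inf\left\{\tfrac1{t+1}\;\middle|\;x\in\mathcal D_t\right\},$$
with $\mathbb D(x):=\alpha$ if $x$ belongs to no $\mathcal D_t$.

These objects depend only on the prior and the collected trajectories.

**Theorem 1 (Properties of Dominance Functions).** For every $f\in\mathcal F(\mathcal A)$ and $t\in\mathbb N$, the following statements hold.

1. *(Initialization)* $\mathcal X_0\subseteq\mathcal D_0$.
2. *(Dissipation)* $f(\mathcal D_t)\subseteq\mathcal D_{t+1}$. Hence $\mathbb D(f(x))\le\mathbb D(x)$ for all $x$.
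3. *(Maximum principle)* Let $H$ be any subspace of dimension $n-k$ with $H\cap\mathcal K=\{0\}$, and let $P$ be the projection onto $E$ along $H$. Then
$$P\mathcal D_t\subseteq\operatorname{conv}\{P\tilde{\mathbf x}_e(t)\mid e\in\Sigma\}.$$
4. *(Enclosure)* There is $\kappa\ge1$, depending only on $\mathcal K$ and $E$, such that, for all $x\in\mathcal D_t$ and $e_1\in\Sigma$,
$$\|x-\tilde{\mathbf x}_{e_1}(t)\|\le\kappa\max_{e\in\Sigma}\|\tilde{\mathbf x}_e(t)-\tilde{\mathbf x}_{e_1}(t)\|.$$

**Proof:** See Appendix B. ∎

**Remark 1 (Dominance Functions).**

1. *(Monotone systems)* Let $\mathcal A$ be the set of nonnegative matrices, $\mathcal K=\mathbb R^n_{\ge0}\cup\mathbb R^n_{\le0}$, and $\Sigma=\{\pm e\}$ with $e$ positive. Then $\mathcal D_t$ is the order interval $[\tilde{\mathbf x}_{-e}(t),\tilde{\mathbf x}_e(t)]$. The use of the last dominance time is taken from [1].
2. *(Certificates without a margin)* If no $\mathcal D_t$ meets $\mathcal X_u$, then $\mathbb D-1$ is a barrier certificate in the sense of [1]. By part 3, a constraint $v^\top x\le b$ with $v\perp H$ holds along all trajectories from $\mathcal X_0$ whenever it holds along the trajectories $\tilde{\mathbf x}_e$.
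3. *(Comparison with the literature)* For $k=n$, the theorem is a form of boundary propagation [5]. Cone conditions have long been combined with topological arguments to construct inertial manifolds [16]. Here the combination encloses a full-dimensional set of trajectories at every time.

### 3.2 Sampling-based Verification

We now replace the sphere by finitely many of its points.

**Theorem 2 (Upper Bound).** For every prior $\mathcal A$ there are $C_0\ge2$ and $c>0$ such that, for all $C\ge C_0$ and $1\le\gamma<\infty$,
$$N(\mathcal A,C,\gamma)\le c\,\gamma^{d(\mathcal A)}.$$
If $d(\mathcal A)=0$, then moreover $N(\mathcal A,C,\infty)\le2$. The verifiers are deterministic and nonadaptive, and they read each trajectory only up to time $T$.

**Proof:** Write $k=k(\mathcal A)$. We consider three cases.

*(i) The prior is nonexpansive.* Let $b\ge1$ bound the norms of all products. Then $f^t(\mathcal X_0)\subseteq B(f^t(x_0),b\delta)$. Collect the trajectory from $x_0$, and accept if these balls miss $\mathcal X_u$ for all $t\le T$. No unsafe system is accepted. Condition (1) at $t=0$ gives $r\ge C^2\delta$, so every system with margin $C$ is accepted once $C^2>b$.

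*(ii) We have $k\le n$.* Use an invariant cone of rank $k$ and take $C_0=\max\{R_0,5\kappa\}$. If $k=1$, let $e_1,e_2$ be the two points of $\Sigma$. Otherwise, choose a $1/(4\kappa\gamma)$-net $\{e_i\}$ of $\Sigma$ with at most $c\gamma^{k-1}$ points. Collect the trajectories $\tilde{\mathbf x}_{e_i}$ and put
$$s_t:=\max_i\|\tilde{\mathbf x}_{e_i}(t)-\tilde{\mathbf x}_{e_1}(t)\|.$$
The map $e\mapsto\tilde{\mathbf x}_e(t)$ is $G\delta$-Lipschitz, and $G\delta\le\gamma r$. Theorem 1 therefore gives
$$f^t(\mathcal X_0)\subseteq B\big(\tilde{\mathbf x}_{e_1}(t),\,\kappa s_t+r/4\big).$$
For $k=1$ this inclusion does not use $G$. Accept if these balls miss $\mathcal X_u$ for all $t\le T$. Again, no unsafe admissible system is accepted.

Under (1) we have $s_t\le2r/C$. Each ball then lies within distance $(1+2\kappa)r/C+r/4<r$ of $f^t(x_0)$, so the system is accepted.

*(iii) We have $k=n+1$.* Collect trajectories from a $\delta/(4\gamma)$-net of $\mathcal X_0$ with at most $c\gamma^n$ points. Up to time $T$, every trajectory from $\mathcal X_0$ stays within $r/4$ of one of them. Accept if they all stay farther than $r/4$ from $\mathcal X_u$. Under (1), their distance to $\mathcal X_u$ is at least $r/2$. ∎

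## 4 Lower Bounds on the Number of Trajectories

Theorem 2 leaves open whether some other mechanism could exploit a prior more efficiently. We show that none can.

### 4.1 Priors without Cones of Small Rank

Let $\mathcal G$ be the set of nonempty finite products of invertible matrices in $\mathcal A^\circ$. It is an open semigroup, since one factor of a product can be perturbed freely.

Matrices with simple nonzero eigenvalues whose arguments are rational multiples of $\pi$ are dense. A power of such a matrix is diagonalizable over $\mathbb R$ with positive eigenvalues. After a perturbation inside $\mathcal G$, we obtain a basis of unit vectors in which
$$g=\operatorname{diag}(g_1,\dots,g_n)\in\mathcal G,\qquad g_1>\dots>g_n>0.\tag{3}$$
Fix any basis and matrix satisfying (3). Let $\Delta_i$ denote the leading principal minor of order $i$ in this basis.

**Theorem 3 (Characterization of the Cone Index).** For $j\in[1;n]$, the following statements are equivalent:

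1. $k(\mathcal A)\ge j$;
2. each of $\Delta_1,\dots,\Delta_{j-1}$ vanishes somewhere on $\mathcal G$;
3. $\mathcal G$ contains a matrix $Z=\lambda(I_j\oplus D)$, where $\lambda>0$ and $D$ is diagonal with diagonal entries in $(0,1)$.

**Proof:** See Appendix C. ∎

This is the part of the flag-type theory of [17] that we need. A related principle in smooth dynamics states that the absence of dominated splittings produces homotheties [19].

### 4.2 Hidden Unsafe Trajectories

Because $\mathcal G$ is open, matrices near $Z$ can squeeze one of the leading directions and later restore it. A small perturbation inserted between these two phases becomes large. Its location can be chosen freely in the other leading directions.

For $d\ge1$, fix a smooth function $\varphi:\mathbb R^d\to[0,1]$ with $\varphi(0)=1$ and $\varphi(y)=0$ for $\|y\|\ge1$.

**Proposition 2 (Localized Perturbations).** Let $d=k(\mathcal A)-1\ge1$. There are a compact convex set $\mathcal A_1\subseteq\mathcal A^\circ$, a surjective linear map $J:\mathbb R^n\to\mathbb R^d$, a unit vector $u$ and a constant $c\ge1$ with the following property.

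For all $R\ge1$ and $w\in(0,1]$, there are matrices $B_0,\dots,B_{s-1}\in\mathcal A_1$ with $1\le s\le c\log(2R/w)$, an index $t_*<s$, and bounded smooth maps $h_p:\mathbb R^n\to\mathbb R^n$, for $p\in\mathbb R^d$, such that:

1. $B_{s-1}\cdots B_0=aM$, where $a\ge c^{-s}$ and $\|M\|\le c$;
2. $B_{t_*}+Dh_p(y)\in\mathcal A_1$ for all $p$ and $y$;
3. if $\|p-q\|\ge2w$, then $h_p$ and $h_q$ are nowhere both nonzero;
4. replacing $B_{t_*}$ by the map $B_{t_*}+h_p$ changes the composition to
$$x\mapsto a\Big(Mx+R\,\varphi\big(\tfrac{Jx-p}{w}\big)u\Big).$$

**Proof:** See Appendix D. ∎

There is room for about $w^{-d}$ such perturbations in the initial set. To obtain a lower bound, we amplify their effect beyond all earlier motion. We then realize the whole sequence by one time-invariant map, in such a way that no trajectory can test two perturbations.

**Theorem 4 (Lower Bound).** Let $d=d(\mathcal A)\ge1$. There are $c,\gamma_0\ge1$, depending only on $\mathcal A$, with the following property. For all $C\ge2$ and $\gamma_0\le\gamma<\infty$, there is a task of resolution at most $\gamma$ for which every verifier needs at least $\gamma^d/c$ trajectories. Its unsafe set is a ball, and its horizon satisfies $T\le c\log(C\gamma)$. If $\mathcal A$ contains a Schur matrix, one may take $T=\infty$ instead.

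**Proof:** See Appendix E. ∎

## 5 Classification of Jacobian Priors

We can now solve Problem 1 up to constant factors, for all sufficiently large margins.

**Theorem 5 (Exact Exponent).** Let $\mathcal A\subseteq\mathbb R^{n\times n}$ be convex with nonempty interior. There are positive constants $C_0,\gamma_0,c_1,c_2$, depending only on $\mathcal A$, such that the following hold for every $C\ge C_0$.

1. If $d(\mathcal A)=0$, then two trajectories suffice for every task, with no sensitivity bound.
2. If $d(\mathcal A)\ge1$, then, for $\gamma_0\le\gamma<\infty$,
$$c_1\gamma^{d(\mathcal A)}\le N(\mathcal A,C,\gamma)\le c_2\gamma^{d(\mathcal A)}.$$
3. The number $N(\mathcal A,C,\gamma)$ is bounded in $\gamma$ if and only if $\mathcal A$ is nonexpansive, or $\mathcal A$ preserves a proper cone, or $-\mathcal A$ preserves a proper cone.

**Proof:** Parts 1 and 2 follow from Theorems 2 and 4. They show that $N$ is bounded exactly when $d(\mathcal A)=0$. Part 3 then follows from Definition 3 and Proposition 1. ∎

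**Corollary 1 (Dependence on the Horizon).** Let $\mathcal A$ be a bounded prior and fix $C\ge C_0$. Let $N_T$ be the least number of trajectories that suffices for all tasks with $G=\infty$ and horizon at most $T\in\mathbb N$. If $d(\mathcal A)=0$, then $N_T\le2$. Otherwise, $\log N_T=\Theta(T)$ as $T\to\infty$.

**Proof:** Only the case $d(\mathcal A)\ge1$ remains. A verifier for $G=\infty$ is also a verifier for finite $G$. Thus Theorem 4 with $\gamma=e^{T/c}/C$ gives the lower bound.

For the upper bound, let $L\ge1$ bound the norms of the matrices in $\mathcal A$. Every $f\in\mathcal F(\mathcal A)$ is admissible with $G=L^T$. If $r<\delta$, no system satisfies (1), and one may always reject. Otherwise, the resolution is at most $L^T$ and Theorem 2 applies. ∎

**Remark 2 (Scope).**

1. *(Simulators)* A one-step simulator query reveals no more than a trajectory. The lower bounds therefore also apply to simulator-based methods, whatever certificate template they use.
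2. *(Nonempty interior)* This hypothesis cannot be dropped. If $\mathcal A$ is a single matrix, one experiment identifies $f$. In particular, the lower bound does not cover priors that prescribe zero entries of the Jacobian.
3. *(Trajectory length)* We count trajectories, not their length. For $T=\infty$ the verifier reads infinite trajectories, as do the untruncated dominance functions of [1].

## 6 Examples

**Example 1 (Lipschitz Bounds).** Let $\mathcal A$ be the ball of radius $L>0$ about the origin in any induced matrix norm. If $L\le1$, then $d(\mathcal A)=0$. If $L>1$, the prior contains $LI$ and is not nonexpansive. Since $0\in\mathcal A^\circ$, there is no invariant cone, and $d(\mathcal A)=n$.

**Example 2 (Sign Patterns).** Let $n\ge3$, $S\in\{\pm1\}^{n\times n}$ and $\mathcal A=\{A\mid S_{ij}A_{ij}\ge0\text{ for all }i,j\}$. The corresponding systems are mixed monotone [12]. We claim that
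$$d(\mathcal A)=\begin{cases}0&\text{if }S=\pm ss^\top\text{ for some }s\in\{\pm1\}^n,\\ n&\text{otherwise.}\end{cases}$$
In the first case, $\mathcal A$ or $-\mathcal A$ preserves an orthant. Since $\mathcal A$ is never nonexpansive, it remains to show that an invariant cone $\mathcal K$ of any rank forces the first case.

Call $s\in\{\pm1\}^n$ *present* if it is the sign vector of some $v\in\mathcal K$. At least one sign vector is present. Let $I(s)$ index the rows of $S$ that equal $\pm s^\top$, and put $q=n-|I(s)|$. As $A$ ranges over $\mathcal A^\circ$, the coordinates of $Av$ vary independently. Those in $I(s)$ have fixed signs, and the others take all real values. Since $Av\ne0$, the set $I(s)$ is nonempty for every present $s$.

It follows that at least $2^q$ sign vectors are present, no two of them opposite. Each is a row of $S$ up to sign, and $S$ has at most $q+1$ distinct rows up to sign. Hence $q\le1$ for every present $s$. If $q=1$, two present vectors have disjoint index sets of size at least $n-1$, which is impossible for $n\ge3$. Thus $q=0$ and $S=s's^\top$ for some sign vector $s'$. The vector $s'=\operatorname{sign}(Av)$ is present, so $s'=\pm s$.

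**Example 3 (Weak Negative Feedback).** Let $n\ge3$ and $\varepsilon>0$. Take a plant about which only monotonicity is known, and add the feedback $-\varepsilon x_b$ to its $a$-th component. The closed-loop prior is
$$\mathcal A=\{A\mid A_{ab}\ge-\varepsilon,\ \ A_{ij}\ge0\text{ for }(i,j)\ne(a,b)\}.$$
Consider the sign pattern whose only negative entry is at $(a,b)$. Each of its interior matrices has a positive multiple in $\mathcal A^\circ$, so a cone invariant for $\mathcal A$ is invariant for this pattern. Example 2 excludes such a cone. Therefore $d(\mathcal A)=n$ for every $\varepsilon>0$, while $\varepsilon=0$ gives exponent zero. This gives an information-theoretic reason for restricting to monotone feedback, as [1] does.

**Example 4 (Known Linear Part).** Let $a_1\ge\dots\ge a_n\ge0$ and $\eta>0$, and consider
$$\mathcal A=\{\operatorname{diag}(a_1,\dots,a_n)+\Xi\mid\|\Xi\|\le\eta\}.$$
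This prior is nonexpansive exactly when $a_1+\eta\le1$. Its cone index is the least $j<n$ with $a_j-a_{j+1}\ge2\eta$. If there is no such $j$, the index is $n$ when $a_n\ge\eta$ and $n+1$ otherwise. This is the gap condition familiar from inertial manifolds [21].

To check the formula, suppose that $a_j-a_{j+1}\ge2\eta$, and split $x=(x_E,x_H)$ after coordinate $j$. If $x\ne0$, $\|x_H\|\le\|x_E\|$ and $y=Ax$ with $A\in\mathcal A^\circ$, then
$$\|y_E\|-\|y_H\|\ge(a_j-a_{j+1})\|x_E\|-\sqrt2\,\|\Xi x\|>0.$$
So $\{\|x_H\|\le\|x_E\|\}$ is an invariant cone of rank $j$.

Now suppose that $a_i-a_{i+1}<2\eta$. Replace these two entries by their mean, add a small positive multiple of the identity, and rotate their plane by $\pi/(2q)$ with $q$ large. The result is an invertible matrix in $\mathcal A^\circ$ whose $q$-th power has $\Delta_i=0$. The standard basis satisfies (3), so Theorem 3 gives the required lower bound on the index. Finally, all interior matrices are invertible exactly when $a_n\ge\eta$.

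Thus every exponent in $[0;n]$ occurs. For $k=k(\mathcal A)\le n$, one can take $R_0=2$ and $\kappa=\sqrt2$. Margin $8$ and $O(\gamma^{k-1})$ trajectories then suffice, with a constant that depends on $k$ but not on $n$.

## 7 Conclusion

We determined the optimal order of the number of trajectories for safety verification with a large constant margin, for every convex Jacobian prior with nonempty interior. Unless the prior is nonexpansive, the exponent is one less than its cone index. Conic monotonicity, up to a sign, is the case of index one. Corresponding classifications remain open for priors with prescribed zeros, for systems with disturbances, and for autonomous continuous-time systems.

## References

[1] F. Galarza-Jimenez, M. Zamani, S. Jafarpour. Trajectory-based safety of monotone systems: Verification and control synthesis. arXiv:2605.16660, 2026.

[2] A. Donzé, O. Maler. Systematic simulation using sensitivity analysis. *HSCC*, 2007.

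[3] P. S. Duggirala, S. Mitra, M. Viswanathan. Verification of annotated models from executions. *EMSOFT*, 2013.

[4] J. Maidens, M. Arcak. Reachability analysis of nonlinear systems using matrix measures. *IEEE Trans. Autom. Control* 60, 2015.

[5] B. Xue, A. Easwaran, N.-J. Cho, M. Fränzle. Reach-avoid verification for nonlinear systems based on boundary analysis. *IEEE Trans. Autom. Control* 62, 2017.

[6] J. Liu, I. Tabbara, H. Sibai, E. Mallada. On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity. arXiv:2607.18606, 2026.

[7] J. Liu, I. Tabbara, H. Sibai, E. Mallada. Fundamental limits of sampling-based reachability: Geometry and flow distortion. arXiv:2610.40473, 2026.

[8] D. Angeli, E. D. Sontag. Monotone control systems. *IEEE Trans. Autom. Control* 48, 2003.

[9] A. Saoud, M. Arcak. Characterization, verification and computation of robust controlled invariants for monotone dynamical systems. arXiv:2306.13822, 2023.

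[10] A. Saoud, A. Makdesi, M. Maghenem, A. Girard, M. Arcak. Complete abstractions of monotone control systems: From model-based to data-driven systems. arXiv:2608.06689, 2026.

[11] A. Alavi, M. Zamani, S. Jafarpour. Scalable neural safety certification via monotonicity. arXiv:2611.11119, 2026.

[12] S. Coogan, M. Arcak. Efficient finite abstraction of mixed monotone systems. *HSCC*, 2015.

[13] G. Fusco, W. M. Oliva. A Perron theorem for the existence of invariant subspaces. *Ann. Mat. Pura Appl.* 160, 1991.

[14] L. A. Sanchez. Cones of rank 2 and the Poincaré–Bendixson property for a new class of monotone systems. *J. Differential Equations* 246, 2009.

[15] F. Forni, R. Sepulchre. Differential dissipativity theory for dominance analysis. *IEEE Trans. Autom. Control* 64, 2019.

[16] J. Mallet-Paret, G. R. Sell. Inertial manifolds for reaction diffusion equations in higher space dimensions. *J. Amer. Math. Soc.* 1, 1988.

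[17] L. A. B. San Martin, P. A. Tonelli. Semigroup actions on homogeneous spaces. *Semigroup Forum* 50, 1995.

[18] O. G. do Rocio, L. A. B. San Martin, A. J. Santana. Invariant cones and convex sets for bilinear control systems and parabolic type of semigroups. *J. Dyn. Control Syst.* 12, 2006.

[19] C. Bonatti, L. J. Díaz, E. R. Pujals. A $C^1$-generic dichotomy for diffeomorphisms: Weak forms of hyperbolicity or infinitely many sinks or sources. *Ann. of Math.* 158, 2003.

[20] J. Franks. Necessary conditions for stability of diffeomorphisms. *Trans. Amer. Math. Soc.* 158, 1971.

[21] M. Miklavčič. A sharp condition for existence of an inertial manifold. *J. Dynam. Differential Equations* 3, 1991.

[22] G.-C. Rota, G. Strang. A note on the joint spectral radius. *Indag. Math.* 22, 1960.

## APPENDIX

### A. Proof of Proposition 1

Suppose that $\mathcal K_+$ and $\sigma$ exist. Then $\mathcal K_+\cup(-\mathcal K_+)$ is a cone of rank one: let $E$ be spanned by an interior vector, and let $H$ be the kernel of a strictly positive functional. For $v\in\mathcal K_+\setminus\{0\}$, the set $\sigma\mathcal A^\circ v$ is an open subset of $\mathcal K_+$, so it does not contain $0$. Hence the cone is invariant.

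Conversely, let $\mathcal K$ be invariant of rank one. By density, choose $A\in\mathcal A^\circ$ whose eigenvalues are simple and nonzero and have distinct moduli, except for conjugate pairs. We also require the arguments of nonreal eigenvalues to be irrational multiples of $\pi$. The real spectral subspace $E_1$ of largest modulus has dimension one or two.

Since $\mathcal K$ has interior, it contains a vector $x$ with nonzero component in $E_1$. The limit points of $A^mx/\|A^mx\|$ lie in $\mathcal K$, and their real multiples fill $E_1$. Thus $E_1\cap H=\{0\}$, which forces $\dim E_1=1$. We obtain an eigenvector $v\in\mathcal K$ of $A$. Let $\sigma$ be the sign of its eigenvalue, and let $\ell$ be a functional with kernel $H$ and $\ell(v)>0$.

By invariance, the function $\sigma^m\ell(A_m\cdots A_1v)$ has no zero on the connected set $(\mathcal A^\circ)^m$. It is positive at $(A,\dots,A)$, and hence everywhere. Thus all vectors $\sigma^mA_m\cdots A_1v$ lie in $\mathcal K\cap\{\ell>0\}$. By compactness of the unit sphere, this set is contained in $\{x\mid\|x\|\le c\,\ell(x)\}$ for some $c$.

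The closed convex cone $\mathcal K_+$ generated by these vectors is therefore pointed. It contains the open set $\sigma\mathcal A^\circ v$. It is preserved by $\sigma\mathcal A^\circ$ and, by continuity, by $\sigma\mathcal A$. ∎

### B. Proof of Theorem 1

Regarding part 1, let $x\in\mathcal X_0$. By (2), the maps $e\mapsto\delta e+\theta(x_0-x)$, for $\theta\in[0,1]$, take values in $\mathcal K\setminus\{0\}$. They join $e\mapsto\tilde{\mathbf x}_e(0)-x$ to $e\mapsto\delta e$, and a rescaling joins the latter map to $e\mapsto e$.

Regarding part 2, let $x\in\mathcal D_t$. Choose $\psi_i\in\Gamma_t$ converging uniformly to $\psi(e):=\tilde{\mathbf x}_e(t)-x$. We have
$$\tilde{\mathbf x}_e(t+1)-f(x)=\bar A(e)\psi(e),\qquad\bar A(e):=\int_0^1Df\big(x+\theta\psi(e)\big)\,d\theta.$$
The matrix $\bar A(e)$ is continuous in $e$ and lies in the closure of $\mathcal A$. By convexity,
$$A_i(e):=(1-\tfrac1i)\bar A(e)+\tfrac1iA_0\in\mathcal A^\circ,\qquad i\ge1.$$
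Moving $A_i(e)$ along the segment to $A_0$ gives a homotopy in $\mathcal K\setminus\{0\}$ from $e\mapsto A_i(e)\psi_i(e)$ to $A_0\psi_i$. Applying $A_0$ to the homotopy for $\psi_i$ shows that $A_0\psi_i\in\Gamma_{t+1}$. Thus $A_i\psi_i\in\Gamma_{t+1}$. These maps converge uniformly to $\bar A\psi$, so $f(x)\in\mathcal D_{t+1}$. The inequality for $\mathbb D$ follows from its definition.

Regarding part 3, let $\psi\in\Gamma_t$. The projection $P$ has no zero on $\mathcal K\setminus\{0\}$. Hence $PA_0^t|_E$ is an invertible linear map of $E$, and $P\psi$ is homotopic to its restriction to $\Sigma$ in $E\setminus\{0\}$. Such a map is not homotopic to a constant. For $k\ge2$ this follows from Brouwer's no-retraction theorem. For $k=1$, its two values lie in different components of $E\setminus\{0\}$.

If $0\notin\operatorname{conv}P\psi(\Sigma)$, then $P\psi$ could be contracted to a point inside this convex hull, which is a contradiction. So every $\psi\in\Gamma_t$ satisfies
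$$\psi(\Sigma)\subseteq\mathcal K,\qquad0\in\operatorname{conv}P\psi(\Sigma).$$
Both properties pass to uniform limits. Applying the second to $e\mapsto\tilde{\mathbf x}_e(t)-x$ proves part 3.

Regarding part 4, fix one such $H$. By compactness, there is $\kappa_1$ with $\|v\|\le\kappa_1\|Pv\|$ for all $v\in\mathcal K$. Since $x-\tilde{\mathbf x}_{e_1}(t)\in\mathcal K$, part 3 gives
$$\|x-\tilde{\mathbf x}_{e_1}(t)\|\le\kappa_1\|Px-P\tilde{\mathbf x}_{e_1}(t)\|\le\kappa_1\|P\|\max_{e\in\Sigma}\|\tilde{\mathbf x}_e(t)-\tilde{\mathbf x}_{e_1}(t)\|.$$
Take $\kappa=\kappa_1\|P\|\ge1$. ∎

### C. Proof of Theorem 3

All matrices are written in the basis of (3).

*(1) implies (2).* Suppose that $\Delta_i$ has no zero on $\mathcal G$ for some $i<j$. We construct an invariant cone of rank $i$. Let $E$ be spanned by the first $i$ basis vectors and $H$ by the others. For $\varepsilon>0$, put
$$\mathcal U_\varepsilon=\{x\mid\operatorname{dist}(x,E)<\varepsilon\|x\|\},\qquad\mathcal V_\varepsilon=\{x\mid\operatorname{dist}(x,H)<\varepsilon\|x\|\}.$$
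We claim that, for small $\varepsilon$, no $\Pi\in\mathcal G\cup\{I\}$ maps a point of $\mathcal U_\varepsilon$ into $\mathcal V_\varepsilon$.

This is clear for $I$. If it fails for $\mathcal G$, there are $\Pi_m\in\mathcal G$ and unit vectors $u_m\to u\in E$ such that $v_m:=\Pi_mu_m/\|\Pi_mu_m\|\to v\in H$. Choose matrices $O_m,O'_m\to I$ with $O_mu=u_m$ and $O'_mv_m=v$. For large $m$, openness gives
$$\Pi:=(gO'_m)\,\Pi_m\,(O_mg)\in\mathcal G.$$
This matrix sends the nonzero vector $g^{-1}u\in E$ into $H$. Thus $\Delta_i(\Pi)=0$, a contradiction.

Let $\mathcal K$ be the closure of $(\mathcal G\cup\{I\})\,\mathcal U_\varepsilon$. It contains $\mathcal U_\varepsilon$ and misses the open set $\mathcal V_\varepsilon$, so it is a cone of rank $i$. It is mapped into itself by the invertible matrices of $\mathcal A^\circ$, and hence, by density, by all of $\mathcal A^\circ$. If $Ax=0$ for some $A\in\mathcal A^\circ$ and $x\in\mathcal K\setminus\{0\}$, then a small perturbation of $A$ would send $x$ into $H\setminus\{0\}$, which is impossible. Thus $\mathcal K$ is invariant, contradicting (1).

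*(2) implies (3).* Fix $i<j$. We first find $\Pi\in\mathcal G$ for which $\Delta_i$ is the only vanishing leading minor.

Take an element of $\mathcal G$ with $\Delta_i=0$. Write its leading $i\times i$ block as $X_1X_2$, with $X_1\in\mathbb R^{i\times(i-1)}$ and $X_2\in\mathbb R^{(i-1)\times i}$. For $i=1$, this block is zero. Regard $X_1$, $X_2$ and the entries outside the block as free variables. Then $\Delta_i$ vanishes identically. Every other leading minor is a nonzero polynomial in these variables, because it is nonzero at the permutation matrix of the transposition $(i\ \ i+1)$. A generic small change of the variables gives the required $\Pi\in\mathcal G$.

Gaussian elimination gives the Bruhat decomposition $\Pi=LWU$. Here $L$ is unit lower triangular, $U$ is unit upper triangular, and $W$ is *monomial*, meaning that it has exactly one nonzero entry in each row and column. The leading minors of $W$ equal those of $\Pi$. Hence the permutation of $W$ preserves $[1;l]$ exactly when $l\ne i$, so it is $(i\ \ i+1)$.

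Since $g_1>\dots>g_n>0$, both $g^mL^{-1}g^{-m}$ and $g^{-m}U^{-1}g^m$ tend to $I$. For large $m$, the matrices
$$g^mL^{-1}=(g^mL^{-1}g^{-m}\,g)\,g^{m-1},\qquad U^{-1}g^m=g^{m-1}\,(g\,g^{-m}U^{-1}g^m)$$
therefore belong to $\mathcal G$. So does
$$W_i:=(g^mL^{-1})\,\Pi\,(U^{-1}g^m)=g^mWg^m,$$
which is monomial with permutation $(i\ \ i+1)$.

Fix $W_1,\dots,W_{j-1}$ and consider $X=g^qW_1\cdots W_{j-1}\in\mathcal G$, for $q\ge1$. Its permutation is a $j$-cycle on $[1;j]$ that fixes the other indices. Hence $X^j$ is diagonal. Its first $j$ diagonal entries all equal $b_0(g_1\cdots g_j)^q$, and its $l$-th entry, for $l>j$, equals $b_lg_l^{jq}$. The numbers $b_0$ and $b_l$ are nonzero and independent of $q$. Since $g_1\cdots g_j>g_l^j$, the matrix $Z=X^{2j}$ has the required form for large $q$.

*(3) implies (1).* The case $j=1$ is trivial. Let $j\ge2$, let $E_j$ be spanned by the first $j$ basis vectors, and let $\mathcal K$ be an invariant cone. It contains a vector $x$ with nonzero component in $E_j$. This component equals $\lim_m\lambda^{-m}Z^mx$, so it belongs to $\mathcal K$.

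For every $O\in SO(j)$ near the identity, we have $(O\oplus I)Z\in\mathcal G$. Thus $\mathcal K\cap E_j$ is preserved by these rotations, which generate $SO(j)$. It follows that $E_j\subseteq\mathcal K$. Since $H\cap E_j=\{0\}$, the rank of $\mathcal K$ is at least $j$. ∎

### D. Proof of Proposition 2

Write $k=k(\mathcal A)$. The integer $m\ge1$ below is chosen at the end.

*Case $k\le n$.* Take $Z=\lambda(I_k\oplus D)$ from Theorem 3. Let $J$ extract the first $k-1$ coordinates in the basis of (3), and let $u$ be the $k$-th basis vector. Let $Y$ multiply the $k$-th coordinate by $\beta$ and fix the others. Choose $\beta\in(0,1)$ so close to one that $YZ$ and $Y^{-1}Z$ lie in $\mathcal G$. Fix a factorization of each into matrices of $\mathcal A^\circ$.

The sequence $(B_t)$ consists of $m$ copies of the factorization of $YZ$, followed by $m$ copies of that of $Y^{-1}Z$. Its product is $Z^{2m}$, so we take $a=\lambda^{2m}$ and $M=I_k\oplus D^{2m}$. Let $t_*$ be the first index of the second half, and define
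$$h_p(y):=(\lambda\beta)^mR\,\varphi\Big(\frac{\lambda^{-m}Jy-p}{w}\Big)B_{t_*}u.$$
After the first half, an initial state $x$ has moved to $y=(YZ)^mx$, and $\lambda^{-m}Jy=Jx$. The perturbation has the same effect as adding $(\lambda\beta)^mR\,\varphi((Jx-p)/w)\,u$ to $y$. The second half multiplies $u$ by $(\lambda/\beta)^m$. This proves part 4.

*Case $k=n+1$.* Theorem 3 with $j=n$ gives $\lambda I\in\mathcal G$. Since $\mathbb R^n$ is not an invariant cone, there is a singular matrix $B_0\in\mathcal A^\circ$. Let $u$ be a unit vector orthogonal to its range. Put $Y=I-(1-\beta)uu^\top$, with $\beta\in(0,1)$ so close to one that $\lambda Y^{-1}\in\mathcal G$.

The sequence consists of $B_0$, followed by $m$ copies of a fixed factorization of $\lambda Y^{-1}$. Take $t_*=0$, $J=I$, $a=\lambda^m$, $M=B_0$ and
$$h_p(y):=\beta^mR\,\varphi\big((y-p)/w\big)u.$$
Part 4 holds because $Y^{-1}$ fixes the range of $B_0$ pointwise and multiplies $u$ by $1/\beta$.

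In both cases, part 3 follows from the choice of $\varphi$. The matrices $B_t$ come from a fixed finite subset of $\mathcal A^\circ$. Choose $\varepsilon>0$ such that the closed $\varepsilon$-balls around them lie in $\mathcal A^\circ$, and let $\mathcal A_1$ be the convex hull of these balls. We have $\|Dh_p\|\le c\beta^mR/w$. Let $m\ge1$ be the least integer that makes this bound at most $\varepsilon$. This gives part 2 and $s\le c\log(2R/w)$. The bounds in part 1 follow from the formulas for $a$ and $M$. ∎

### E. Proof of Theorem 4

Choose an invertible $A_0\in\mathcal A^\circ$ with no eigenvalue of modulus one. If $\mathcal A$ contains a Schur matrix, so does $\mathcal A^\circ$. In that case choose $A_0$ to be Schur and put $b:=\sup_{t\ge0}\|A_0^t\|$. Otherwise put $b:=1$. Fix $\eta>0$ with $B(A_0,\eta)\subseteq\mathcal A^\circ$.

*Step 1: An expanding product.* Since $\mathcal A$ is not nonexpansive, the products of matrices in $\mathcal A^\circ$ are unbounded. Choose such a product $\Pi$ with $\eta\|\Pi\|>n$, and unit vectors $v,v'$ with $\Pi v=\|\Pi\|v'$. Then
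$$\operatorname{tr}\big((A_0\pm\eta vv'^\top)\Pi\big)=\operatorname{tr}(A_0\Pi)\pm\eta\|\Pi\|.$$
One of these traces has modulus greater than $n$, so the corresponding product has spectral radius greater than one. Repeat its factors periodically, and let $Q_i$ be the composition of the first $i$ terms, with $Q_0=I$. Along multiples of the period, $\|Q_i\|$ grows exponentially.

Enlarge the compact convex set $\mathcal A_1\subseteq\mathcal A^\circ$ of Proposition 2 so that it contains these factors and $B(A_0,\eta)$. Let $\Lambda\ge1$ bound the norms of all matrices in $\mathcal A_1$ and of all matrices $M$ in that proposition. These choices depend only on $\mathcal A$.

*Step 2: Amplification.* Apply Proposition 2 with
$$R:=\Lambda^2(bC^2+2)/\eta\ge1$$
and a width $w\in(0,1]$ to be fixed below. Let $i$ be the least index with $a\|Q_i\|\ge\Lambda^s$, and put $Q:=Q_i$. Then $\|Q_l\|\le\|Q\|$ for $l\le i$. Moreover, $i\le cs$, because $a\ge c^{-s}$.

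Choose a unit vector $v$ with $\|Qv\|=\|Q\|$. One of the two matrices $A'=A_0\pm\eta vu^\top$ satisfies $\|QA'u\|\ge\eta\|Q\|$. Extend the sequence $B_0,\dots,B_{s-1}$ by $A'$, and then by the factors of $Q$. The extended sequence has length $T_0=s+1+i\le cs$. Define
$$V:=\Lambda^2a\|Q\|,\qquad r:=bC^2V,\qquad z:=aRQA'u.$$
Then $\|z\|\ge R\eta V/\Lambda^2=r+2V$.

Since $J$ is surjective, $JB(0,1)$ contains a finite $2w$-separated set $\mathcal P$ with $|\mathcal P|\ge w^{-d}/c$. We consider the unperturbed sequence and, for each $p\in\mathcal P$, the sequence perturbed by $h_p$. They have the following properties.

* (a) For $t\le T_0$, the first $t$ unperturbed steps compose to a linear map of norm at most $V$.
* (b) For $t\le T_0$, the first $t$ steps of each perturbed sequence compose to a map with Lipschitz constant at most $V(1+cR/w)$.
* (c) Each perturbed sequence sends some point of $B(0,1)$ into $B(z,V)$ at time $T_0$.

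For $t\le s$, properties (a) and (b) follow from $\Lambda^s\le V$. At time $t=s+1+l$, the perturbed composition is
$$x\mapsto aQ_lA'\Big(Mx+R\,\varphi\big(\tfrac{Jx-p}{w}\big)u\Big),$$
and the unperturbed one is $aQ_lA'M$. These formulas give (a) and (b) for $t>s$. They also give (c), on choosing $x\in B(0,1)$ with $Jx=p$.

Set $\delta:=1$ and $G:=bV(1+cR/w)$, with $c$ as in (b). Since $R/C^2\le\Lambda^2(b+2)/\eta$, we have
$$G\delta/r=(1+cR/w)/C^2\le\gamma_0/w$$
for a constant $\gamma_0\ge1$ that depends only on $\mathcal A$. Choose $w:=\gamma_0/\gamma$. The resolution is then at most $\gamma$, and
$$|\mathcal P|\ge\gamma^d/c,\qquad T_0\le c\log(C\gamma).$$

*Step 3: Time-invariant realization.* We insert the sequences along an orbit of $A_0$, in the spirit of Franks' lemma [20]. Let $F_0,\dots,F_{T_0-1}$ denote the steps of any one of the finitely many sequences. All choices below are common to all of them.

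Choose $\rho_1$ so large that trajectories of the sequences from $B(0,C)$ remain in $B(0,\rho_1)$ up to time $T_0$, and
$$\|F_t(y)-A_0y\|\le3\Lambda\|y\|\qquad\text{for }\|y\|\ge\rho_1.$$
This is possible because the maps $h_p$ are bounded. Choose $\varepsilon>0$ with $\mathcal A_1+B(0,3\Lambda\varepsilon)\subseteq\mathcal A^\circ$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth and $1$-Lipschitz, equal to $1$ on $(-\infty,0]$ and to $0$ on $[2,\infty)$. Put
$$\chi(y):=\chi_0\big(\varepsilon\log(\|y\|/\rho_1)\big),\qquad\chi(0):=1,\qquad\rho_2:=\rho_1e^{2/\varepsilon},$$
$$\Psi_t(y):=\chi(y)\big(F_t(y)-A_0y\big).$$
The map $\Psi_t$ is smooth and is supported in $B(0,\rho_2)$. Moreover,
$$A_0+D\Psi_t=\big[(1-\chi)A_0+\chi DF_t\big]+(F_t(y)-A_0y)\nabla\chi^\top.$$
The bracket lies in $\mathcal A_1$. The last term vanishes on $B(0,\rho_1)$ and has norm at most $3\Lambda\varepsilon$ elsewhere, since $\|\nabla\chi(y)\|\le\varepsilon/\|y\|$. Hence $A_0+D\Psi_t$ takes values in $\mathcal A^\circ$.

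Choose $\rho_3\ge\max\{\rho_2,\|z\|+V+r\}$ such that every map $A_0+\Psi_t$ sends $B(0,\rho_2)$ into $B(0,\rho_3)$.

Let $\zeta\in\mathbb C^n$ be an eigenvector of $A_0^\top$, let $\mu\notin\{0,1\}$ be the modulus of its eigenvalue, and put $\nu(x):=|\zeta^\top x|$. Then $\nu(A_0x)=\mu\,\nu(x)$. For a point $x_0$ with $\nu(x_0)>0$, define
$$\xi_t:=A_0^tx_0,\qquad\tau(x):=\frac{\log(\nu(x)/\nu(x_0))}{\log\mu}\quad\text{if }\nu(x)>0.$$
Thus $\tau(\xi_t)=t$ and $\tau(A_0x)=\tau(x)+1$. On $B(\xi_t,\rho_3)$, the function $\nu$ differs from $\mu^t\nu(x_0)$ by at most $\|\zeta\|\rho_3$. We may therefore fix $x_0$ with $\nu(x_0)$ so large that
$$\nu>0\quad\text{and}\quad|\tau-t|<\tfrac14\quad\text{on }B(\xi_t,\rho_3),\qquad t\in[0;T_0].\tag{4}$$
In particular, these balls are disjoint. Define
$$f(x):=A_0x+\sum_{t=0}^{T_0-1}\Psi_t(x-\xi_t).$$
Then $f$ is smooth and belongs to $\mathcal F(\mathcal A)$. For $t<T_0$ and $\|y\|\le\rho_1$, it satisfies
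$$f(\xi_t+y)=\xi_{t+1}+F_t(y).\tag{5}$$

For $t<T_0$, the map $f$ sends $B(\xi_t,\rho_2)$ into $B(\xi_{t+1},\rho_3)$. Outside these balls it equals $A_0$. By (4), the sets $\{\nu=0\}$ and $\{\nu>0\}$ are forward invariant, and
$$\tau(f(x))>\tau(x)+\tfrac12\qquad\text{if }\nu(x)>0.\tag{6}$$
Consequently, *every trajectory of $f$, from any initial state, visits $B(\xi_{t_*},\rho_2)$ at most once.*

Write $\bar f$ for the map obtained from the unperturbed sequence, and $f_p$ for the map obtained from the sequence perturbed by $h_p$.

*Step 4: The task.* Take $\mathcal X_0=B(x_0,1)$ and $\mathcal X_u=B(\xi_{T_0}+z,V)$, with $r$ and $G$ as above. Take $T=T_0$, or $T=\infty$ if $A_0$ is Schur.

By (5), trajectories from $B(x_0,C)$ reproduce those of the sequences up to time $T_0$, translated by $\xi_t$. By (4) and (6), they follow $A_0$ afterwards. When $T=\infty$, this final phase multiplies distances by at most $b$. Properties (a) and (b) therefore show that $\bar f$ and all $f_p$ are admissible. By (c), every $f_p$ is unsafe.

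For $\bar f$, we have $\bar f^t(x_0)=\xi_t$. Up to time $T$, the trajectories from $B(x_0,C)$ stay within $bCV=r/C$ of $\xi_t$. The distance from $\xi_{T_0}$ to $\mathcal X_u$ is $\|z\|-V\ge r$. For $t\ne T_0$, condition (4) gives $\xi_t\notin B(\xi_{T_0},\rho_3)$, so the distance from $\xi_t$ to $\mathcal X_u$ is also at least $r$. Thus $\bar f$ is safe with margin $C$.

*Step 5: Indistinguishability.* The map $f_p$ differs from $\bar f$ only inside $B(\xi_{t_*},\rho_2)$. By Proposition 2, part 3, at each point this happens for at most one $p\in\mathcal P$. By Step 3, each trajectory of $\bar f$ is therefore also a trajectory of $f_p$ for all but at most one $p$.

Consider a verifier that uses at most $N$ trajectories, and fix its random choices. By induction on the experiments, its run on $f_p$ coincides with its run on $\bar f$ for all but at most $N$ values of $p$. Averaging over $p$ and over the random choices gives
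$$\frac13\ge\frac1{|\mathcal P|}\sum_{p\in\mathcal P}\Pr[f_p\text{ is accepted}]\ge\Pr[\bar f\text{ is accepted}]-\frac N{|\mathcal P|}\ge\frac23-\frac N{|\mathcal P|}.$$
Hence $N\ge|\mathcal P|/3\ge\gamma^d/c$. ∎
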